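# Converse Bounds for the Echo State Property: Size-Independent Guarantees at Every Leak Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Since echo state networks were introduced, the known sufficient conditions for a recurrent network to forget its initial state have remained far from the known necessary ones. In this paper we determine, up to absolute constants, how small this gap can be made by efficiently checkable conditions on the recurrent weights. The answer depends on the leak rate $\alpha\in[0,1]$, where $\alpha=0$ means continuous time, and on the slope range $[-\beta,1]$ of the activation. It does not depend on the number of neurons. We show that the diagonally scaled spectral norm test is necessary up to a factor $O(1/(\alpha+\beta))$ in the gain, and that no polynomial-time test achieves a smaller order unless P = NP. For GELU, SiLU and sine networks, the test is therefore tight up to a constant at every leak rate. For continuous-time tanh and ReLU networks, no finite factor is achievable.

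The analysis first replaces the network by a linear system with time-varying diagonal masks. We then prove that, in every real norm, the largest logarithmic norm of a sign-masked matrix is within a constant factor of its largest operator norm. The proof uses a random walk to keep the pre-activations away from zero, where masks have no effect. Grothendieck's inequality then converts an arbitrary norm into a weighted Euclidean one. The matching hardness result encodes a vertex cover in the order in which neurons relax.

**Contents.** 1 Introduction · 2 Related Work · 3 Bounds for the Echo State Threshold · 4 Hardness for the Echo State Threshold · 5 Conclusions · Appendices A–C

## 1 Introduction

Stability of recurrent networks has been studied extensively, both in reservoir computing and for trained sequence models (Jaeger, 2001; Miller and Hardt, 2019; Kozachkov et al., 2022). The standard model is the leaky network (Jaeger et al., 2007) and its continuous-time limit:

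$$
x_t=(1-\alpha)x_{t-1}+\alpha\,\phi(gWx_{t-1}+u_t)\quad(0<\alpha\le1),\qquad\quad \dot x=-x+\phi(gWx+u)\quad(\alpha=0). \tag{1}
$$

Here $W\in\mathbb R^{n\times n}$ is the recurrent matrix, $g>0$ is the gain, and $\phi$ acts coordinatewise. The network has the *echo state property* (ESP) if its state is determined by the history of its input. The basic design question is how large $g$ can be before the ESP is lost. We call this value $g^*(W)$.

Existing answers are of two kinds. Sufficient conditions exhibit a norm in which (1) contracts. The standard one (Buehner and Young, 2006; Yildiz et al., 2012) is the *diagonal test*

$$
g\,\mu(W)<1,\qquad \mu(W):=\inf_{\Lambda\succ0\text{ diagonal}}\|\Lambda W\Lambda^{-1}\|_2 .
$$

Necessary conditions linearize at an equilibrium and involve eigenvalues of $W$ (Jaeger, 2001). They are not sufficient (Yildiz et al., 2012), and the two kinds of condition can differ by a factor that grows with $n$. This leaves open whether the diagonal test rejects large networks that are very stable, and whether a better test exists.

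We answer both questions. Informally,

$$
\underbrace{\frac1{\mu(W)}}_{\text{diagonal test}}\ \le\ g^*(W)\ \le\ \underbrace{\frac{232}{\alpha+\beta}}_{\text{independent of }n}\cdot\frac1{\mu(W)},
$$

and the order $1/(\alpha+\beta)$ is optimal among polynomial-time tests unless P = NP. The analysis has three parts, which we outline in turn.

### 1.1 A Converse for Large Leak Rates

The difference of two trajectories of (1) follows a linear system in which $W$ is multiplied by a diagonal mask of slopes. The input can select these masks. The ESP therefore yields a norm in which every masked step is nonexpansive. Subtracting two such steps bounds the masked matrices in that norm, and a classical theorem of Krivine turns this into a bound on $\mu(W)$. The loss is at most $2K_G/\alpha$, where $K_G<1.783$ is Grothendieck's constant. This argument is short, but its bound diverges as the network becomes slow.

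### 1.2 A Converse for Non-monotone Activations

In continuous time, stability controls only logarithmic norms. Over the reals these say nothing about operator norms, since a fast rotation has logarithmic norm zero. Our main technical result is that masks rule out this behavior. For every norm on $\mathbb R^n$,

$$
\max_S\|SW\|\ \le\ 128\,\max_S\nu_0(SW),
$$

where $\nu_0$ is the logarithmic norm and $S$ ranges over diagonal matrices with entries in $[-1,1]$. If the activation has slopes of both signs, this gives a converse that

- is uniform in the number of neurons and in the leak rate, and
- limits every method of certifying the ESP, including non-quadratic Lyapunov functions and state-dependent metrics.

### 1.3 Hardness for Slow Networks with Monotone Activations

When $\alpha$ and $\beta$ are both small, strong self-inhibition lets the input decide the order in which neurons are updated. We construct networks that have a destabilizing order if a given graph has a small vertex cover, and have none if all its covers are large. In the first case the ESP fails at a constant gain. In the second it holds up to a gain of order $1/(\alpha+\beta)$.

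All our results concern the ESP for all bounded inputs $u$ with values in $\mathbb R^n$. Any test that inspects only the recurrent weights must guarantee this property, because it must be valid for every input matrix. For a particular input process, the network may remain stable at larger gains.

Section 2 discusses earlier work. Section 3 gives the converse bounds (proofs in Appendices A and B), and Section 4 gives the hardness result (proofs in Appendix C). Section 5 concludes.

**Notation.** $\mathcal D[a,b]$ is the set of diagonal matrices with entries in $[a,b]$. Absolute values and inequalities between vectors are coordinatewise. A norm $\|\cdot\|$ on $\mathbb R^n$ also denotes the induced operator norm, and

$$
\nu_\alpha(A):=\frac{\|I+\alpha A\|-1}{\alpha}\quad(\alpha>0),\qquad \nu_0(A):=\lim_{\alpha\downarrow0}\nu_\alpha(A).
$$

By convexity, $\nu_0\le\nu_\alpha$. We also use the standard facts that $\nu_0$ is positively homogeneous, that $\nu_0(A+I)=\nu_0(A)+1$, and that $\|e^{tA}\|\le e^{t\nu_0(A)}$ for $t\ge0$.

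## 2 Related Work

**Echo State Conditions.** For tanh networks with $\alpha=1$, Jaeger (2001) showed that $g\|W\|_2<1$ is sufficient and that the spectral radius of $gW$ must be at most one. Buehner and Young (2006) introduced the diagonal test, which is exact for special classes such as normal and triangular matrices. Yildiz et al. (2012) phrased it as diagonal Schur stability and showed that a spectral radius below one is not sufficient. Manjunath and Jaeger (2013) studied the ESP relative to a given input. We know of no earlier size-independent converse for general $W$.

**Contracting Recurrent Networks.** Stability constraints for training have been based on the spectral norm (Miller and Hardt, 2019), diagonal metrics (Revay and Manchester, 2020; Kozachkov et al., 2022), and weighted $\ell_1$ and $\ell_\infty$ norms (Davydov et al., 2022). Our results bound what any choice of metric can gain for the model (1).

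**Robust and Switched Stability.** Invariant norms for linear inclusions are classical (Molchanov and Pyatnitskiy, 1989), and Lemma 1 uses the standard construction. For general discrete-time switched systems, restricting to ellipsoidal norms can cost a factor $\sqrt n$ (Ando and Shih, 1998). Ben-Tal and Nemirovski (2002) approximate the margin of *quadratic* stability under interval uncertainty within $\pi/2$, whereas we compare against stability itself. For constant masks, Rump (1997) exhibited gaps linear in $n$. Megretski (1999) asked how conservative quadratic tests are for time-varying gains. Stability of general switched systems is NP-hard to decide (Tsitsiklis and Blondel, 1997; Gurvits and Olshevsky, 2009). Our reduction must instead produce a single weight matrix and a large gap in the gain. It combines asynchronous relaxation (Chazan and Miranker, 1969) with Karp's (1972) reduction to feedback arc set.

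**Grothendieck's Inequality and Numerical Radius.** Wang et al. (2022) used Grothendieck's inequality to analyze Lipschitz bounds for one-hidden-layer networks. We use its lattice form, due to Krivine (1974). The resulting change of weights (Lemma 2) is a classical idea; compare Johnson and Jones (1978). In complex Banach spaces the numerical radius controls the operator norm (Bohnenblust and Karlin, 1955). In real spaces this fails in general, although it holds for rank-one operators (Chica et al., 2014). Theorem 1 establishes it for masked families of any rank. Its proof uses a form of dither, a device familiar from nonlinear control (Zames and Shneydor, 1976).

## 3 Bounds for the Echo State Threshold

**Assumption 1.** The difference quotients of $\phi:\mathbb R\to\mathbb R$ have supremum $1$ and infimum $-\beta$, where $\beta\in[0,1]$.

Rescaling the argument puts any nonconstant Lipschitz activation in this form, provided the closure of its slope range contains zero. For tanh and ReLU, $\beta=0$. For SiLU and GELU, $\beta\approx0.09$ and $\beta\approx0.11$. For sine, $\beta=1$.

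The network (1) has the *ESP* if, for every bounded input on the times $t\le0$, it has exactly one bounded solution on those times. In continuous time, inputs are measurable and solutions are locally absolutely continuous. We define

$$
g^*(W):=\sup\{g>0:\text{ the network (1) has the ESP}\}\in(0,\infty].
$$

### 3.1 Nonlinear Networks vs. Masked Linear Systems

Write $A(D):=gDW-I$. The difference $e$ of two solutions with the same input satisfies

$$
e_t=(I+\alpha A(D_t))\,e_{t-1}\qquad\text{or}\qquad \dot e=A(D_t)\,e, \tag{2}
$$

with masks $D_t\in\mathcal D[-\beta,1]$. Conversely, the input can realize any masks in the interior of this range, which gives the following.

**Lemma 1.** *Under Assumption 1:*

*(a) If some norm satisfies $\nu_\alpha(A(D))<0$ for all $D\in\mathcal D[-\beta,1]$, then the ESP holds.*

*(b) If the ESP holds, then for every interval $[a,b]\subset(-\beta,1)$ some norm satisfies $\nu_\alpha(A(D))\le0$ for all $D\in\mathcal D[a,b]$.*

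The norm in (b) may be very far from Euclidean, so the next two results are proved for all norms.

### 3.2 Growth Rate vs. Operator Norm

For a given norm, let

$$
N(W):=\max_{S\in\mathcal D[-1,1]}\|SW\|,\qquad \lambda(W):=\max_{S\in\mathcal D[-1,1]}\nu_0(SW).
$$

Clearly $0\le\lambda(W)\le N(W)$. The central step is the reverse inequality.

**Theorem 1.** *For every $n$, every norm on $\mathbb R^n$ and every $W\in\mathbb R^{n\times n}$,*
$$N(W)\le128\,\lambda(W).$$

The idea is as follows. Choose a unit vector $z$ and a mask $S$ for which $a=SWz$ has norm $N(W)$. We would like to move the state $x$ a long way in the direction $a$. A mask can push coordinate $j$ only in proportion to $|(Wx)_j|$, so the motion stalls when pre-activations cross zero.

However, $|W(x+z)|+|W(x-z)|\ge2|Wz|$ for every $x$. Between them, the states $x+z$ and $x-z$ can therefore always supply the required push, and convexity lets us average over the two. After $m$ repetitions, the progress along $a$ is of order $m$. The added copies of $\pm z$ form a random walk and cost only $\sqrt m$. This walk stays on a single line, so its cancellation holds in every norm.

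**Lemma 2.** *For every norm on $\mathbb R^n$ and every $W$, we have $\mu(W)\le K_G\,N(W)$.*

### 3.3 Main Result: A Size-Independent Converse

Combining the three statements gives our first main result.

**Theorem 2.** *Under Assumption 1, let $\alpha\in[0,1]$ and $W\in\mathbb R^{n\times n}$. If $g\mu(W)<1$, then the ESP holds. Conversely, if the ESP holds, then*
$$
\alpha(1+\beta)\,g\mu(W)\le2K_G\qquad\text{and}\qquad \beta\,g\mu(W)\le128K_G .
$$
*In particular, if $\alpha+\beta>0$, then, with $1/0=\infty$,*
$$
\frac1{\mu(W)}\ \le\ g^*(W)\ \le\ \frac{232}{(\alpha+\beta)\,\mu(W)} .
$$

The sufficient condition is the known diagonal test, and the converse is our contribution. For example, any continuous-time GELU network with the ESP contracts in a diagonally weighted Euclidean norm once its gain is divided by an absolute constant. The examples below show that the order of the bound is right, and that neither equilibria nor a general small-gain principle can explain it.

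**Example 1.** Let $n=1$ and $W=-1$, so that $\mu(W)=1$. Lemma 1(a) applies if $g\beta<1$ and $\alpha(1+g)<2$. Both hold when $(\alpha+\beta)g<1$. Hence $g^*(W)\ge1/(\alpha+\beta)$. ∎

**Example 2.** Let $\alpha=0$, $\beta>0$, $n\ge2$ and $W_{jk}=\operatorname{sign}(j-k)$, a matrix studied by Rump (1997). In Appendix B.4 we show that $\mu(W)\ge\cot(\pi/2n)$, and that every eigenvalue of every $DW$ with $D\in\mathcal D[-1,1]$ has real part at most $2n^{1/3}$. For smooth $\phi$, all equilibria under all constant inputs are thus linearly stable when $g<1/(2n^{1/3})$. Yet by Theorem 2, the ESP already fails at a gain of order $1/(\beta n)$. ∎

**Example 3.** The diagonal test is the scaled small-gain test for (1). If the leak is replaced by a general linear memory, that test has no constant-factor converse, even with one neuron and $\beta=1$. For $T\ge3$ and $0<\rho<1$, consider
$$
x_t=\tfrac\rho2(x_{t-T+1}+x_{t-T-1})+\tfrac\rho2\,\phi\big(g(x_{t-T+1}-x_{t-T-1})+u_t\big).
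$$
For $g\le1$, a difference $e_t$ is $\rho$ times a convex combination of $e_{t-T+1}$ and $e_{t-T-1}$, so the ESP holds. At frequency $2\pi/T$, the transfer function from the neuron's output to its pre-activation has modulus
$$
\frac{g\rho\sin(2\pi/T)}{1-\rho\cos(2\pi/T)}\ \longrightarrow\ g\cot(\pi/T)\qquad\text{as }\rho\to1 .
$$
For $\rho$ near one, the small-gain test therefore certifies only $g=O(1/T)$. ∎

## 4 Hardness for the Echo State Threshold

Example 1 limits only the diagonal test. We now show that every efficient test suffers a loss of the same order. The reduction starts from the following known result.

**Fact 1** (Berman and Karpinski, 1999). *There is a rational constant $\delta\in(0,1]$ for which the following problem is NP-hard. Given a graph $G$ with $k$ vertices and maximum degree three, and an integer $0\le q\le k$, distinguish the case where $G$ has a vertex cover of size at most $q$ from the case where every vertex cover has size at least $q+\delta k$.*

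### 4.1 Stable vs. Unstable Update Schedules

Following Karp (1972), form a digraph $H$ with two vertices $v^-,v^+$ for each vertex $v$ of $G$. Include the arc $v^-\to v^+$ for each $v$, and the arcs $v^+\to w^-$ and $w^+\to v^-$ for each edge $vw$. Then $H$ has $2k$ vertices and $m$ arcs, where $k\le m\le4k$. All in-degrees and out-degrees are at most three. Set

$$
\epsilon=\frac\delta{1000},\qquad \eta=\frac\delta{16},\qquad \ell=\frac{m-2q}{2k}\in\Big[-\frac12,2\Big],\qquad \gamma=\frac1{1+\epsilon(\ell-\delta/2)} .
$$

The state is $x=(r,y)$, with one register $r$ and one coordinate $y(v)$ for each vertex $v$ of $H$. Let $\bar y$ be the average of the $y(v)$, and define

$$
(Bx)(v)=r-\epsilon\sum_{w:\,v\to w}y(w),\qquad (Bx)(\text{register})=-\gamma\bar y,\qquad W:=B-I. \tag{3}
$$

A step $I+DW$ moves each coordinate toward its target $Bx$, by a fraction set by the mask.

**Theorem 3.** *The matrix $W$ in (3) has the following properties.*

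*(a) If every vertex cover of $G$ has size at least $q+\delta k$, then some norm satisfies $\|I+DW\|\le1$ for all $D\in\mathcal D[0,\eta]$.*

*(b) If $G$ has a vertex cover of size at most $q$, then there are coordinate projections $P_1,\dots,P_5$ with $P_iBP_i=0$ such that*
$$
Q=\big(I+(1-\epsilon^2)P_5W\big)\cdots\big(I+(1-\epsilon^2)P_1W\big)
$$
*has spectral radius at least $1+400\epsilon^2$.*

To see the mechanism, suppose that $r=1$ and all $y(v)\approx-1$. Updating the vertices moves them to about $+1$, and updating the register then reverses its sign. An arc $v\to w$ adds about $\epsilon$ to $y(v)$ if $v$ is updated before $w$, and subtracts about $\epsilon$ otherwise. The oscillation grows if few arcs point backward in the update order. A small cover provides such an order with only five rounds, so the growth rate is independent of $k$.

Part (a) must handle arbitrarily long schedules with partial and simultaneous updates. We write such a schedule as the average of a random one, and order the vertices by their last update.

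### 4.2 Main Result: The Optimal Approximation Ratio

**Theorem 4.** *There are absolute constants $\alpha_0,c_1,c_2>0$ such that it is NP-hard to distinguish the following cases for a rational matrix $W$. Each case holds simultaneously for all $\alpha\in[0,\alpha_0]$ and all $\phi$ satisfying Assumption 1.*

- *The ESP holds at every gain $g$ with $(\alpha+\beta)g\le c_1$.*
- *The ESP fails at every gain $g\ge c_2$.*

Say that an algorithm has *ratio* $R$ if it always outputs a value $\hat g$ with $\hat g\le g^*(W)\le R\hat g$.

**Corollary 1.** *Assume P ≠ NP, and fix $\alpha\in[0,1]$ and $\phi$ satisfying Assumption 1. If $\alpha+\beta>0$, the best ratio achievable in polynomial time is $\Theta(1/(\alpha+\beta))$, with absolute implied constants. If $\alpha=\beta=0$, no polynomial-time algorithm distinguishes $g^*(W)\le c_2$ from $g^*(W)=\infty$.*

## 5 Conclusions

The gap between efficiently checkable sufficient and necessary conditions for the echo state property is $\Theta(1/(\alpha+\beta))$, whatever the size of the network. The diagonal test attains this order. The difficulty comes from the combination of slow dynamics and a monotone activation, and either a constant leak rate or a constant negative slope removes it.

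We have not optimized the constants, which are far from practical. Our results also assume a common leak rate and unrestricted bounded inputs. Networks with widely separated time constants, or with a prescribed low-rank input matrix, remain open.

## Appendix A. Masked Linear Systems: Proof of Lemma 1

**(a)** By compactness, there is $c>0$ with $\nu_\alpha(A(D))\le-c$ for all $D\in\mathcal D[-\beta,1]$. By (2), two solutions with the same input approach each other at a uniform exponential rate. Hence there is at most one bounded solution on $t\le0$.

For existence, note that $\phi(gWx+u)=\phi(u)+gDWx$ for some $D\in\mathcal D[-\beta,1]$. The solution started at zero at time $-T$ therefore has norm at most $\sup_t\|\phi(u_t)\|/c$. By the exponential estimate, these solutions converge locally uniformly as $T\to\infty$. Their limit is a bounded solution.

**(b)** Call a solution of (2) with masks in $\mathcal D[a,b]$ a *trajectory*. In continuous time the masks are measurable.

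*Step 1: every bounded trajectory on $t\le0$ is zero.* A Lipschitz function is the integral of its derivative. So there are points of differentiability $s_-,s_+$ with $\phi'(s_-)<a$ and $\phi'(s_+)>b$. For some $p_0>0$ and all $0<|p|\le p_0$, the quotient $(\phi(s+p)-\phi(s))/p$ is below $a$ at $s=s_-$ and above $b$ at $s=s_+$.

By the intermediate value theorem, for $|p|\le p_0$ and $d\in[a,b]$ there is a point $s$ in the closed interval between $s_-$ and $s_+$ such that
$$
\phi(s+p)-\phi(s)=dp .
$$
Let $s(p,d)$ be the smallest such point. This function is lower semicontinuous, and hence Borel.

Suppose that $e$ is a nonzero bounded trajectory on $t\le0$. Rescale it so that $\|gWe_t\|_\infty\le p_0$ at all times. For $\alpha>0$, apply $s(\cdot,\cdot)$ coordinatewise and define
$$
s_t=s(gWe_{t-1},D_t),\qquad x_t=\alpha\sum_{i\ge0}(1-\alpha)^i\phi(s_{t-i}),\qquad u_t=s_t-gWx_{t-1}.
$$
For $\alpha=0$, define
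$$
s_t=s(gWe_t,D_t),\qquad x_t=\int_0^\infty \exp(-\tau)\,\phi(s_{t-\tau})\,d\tau,\qquad u_t=s_t-gWx_t .
$$
In both cases $u$ is bounded, and substitution shows that $x$ and $x+e$ both solve (1) with input $u$. This contradicts the ESP.

*Step 2: there is $C$ with $\|e_t\|_2\le C\|e_0\|_2$ for all trajectories and all $t\ge0$.* Suppose not. Stop the offending trajectories at a time of largest norm, then shift and rescale them. This gives trajectories $e^{(i)}$ on $[-T_i,0]$ with
$$
\|e^{(i)}_t\|_2\le\|e^{(i)}_0\|_2=1,\qquad \|e^{(i)}_{-T_i}\|_2\to0 .
$$
Trajectories grow at a bounded exponential rate, so $T_i\to\infty$.

A subsequence converges to a trajectory on $t\le0$. In discrete time this is a diagonal argument. In continuous time, use Arzelà–Ascoli for $e^{(i)}$ and weak-∗ compactness for the masks, and pass to the limit in the integral form of (2). The limit is bounded and has $\|e_0\|_2=1$, contradicting Step 1.

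*Step 3: the norm.* Let $\|z\|$ be the supremum of $\|e_t\|_2$ over $t\ge0$ and over trajectories with $e_0=z$. This is a supremum of seminorms lying between $\|z\|_2$ and $C\|z\|_2$, so it is a norm. It does not increase along trajectories, because trajectories can be concatenated. Thus $\|I+\alpha A(D)\|\le1$ if $\alpha>0$, and $\|e^{tA(D)}\|\le1$ for all $t\ge0$ if $\alpha=0$. In either case $\nu_\alpha(A(D))\le0$. ∎

## Appendix B. Converse Bounds: Proofs for Section 3

### B.1 Proof of Theorem 1

Write $N=N(W)$ and $\lambda=\lambda(W)$. Suppose for a contradiction that $N>128\lambda$. Set $h=1/(8N)$, so that $0\le h\lambda<1/1024$.

*Step 1: a lower bound for backward steps.* Let $T=SW$ with $S\in\mathcal D[-1,1]$. Given $w$, choose a linear functional $f$ of dual norm one with $f(w)=\|w\|$. For $t>0$,
$$
f(Tw)\le\frac{\|w+tTw\|-\|w\|}{t}\le\nu_t(T)\|w\|.
$$
Letting $t\downarrow0$ gives $f(Tw)\le\lambda\|w\|$. Therefore
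$$
\|w-hTw\|\ge f(w-hTw)\ge(1-h\lambda)\|w\|. \tag{4}
$$

*Step 2: one step with dither.* Choose $z$ with $\|z\|=1$ and $S_0\in\mathcal D[-1,1]$ such that $a:=S_0Wz$ has $\|a\|=N$. We claim that for every $x\in\mathbb R^n$,
$$
(1-h\lambda)\,\|x+ha\|\ \le\ \frac{\|x+z\|+\|x-z\|}2+2h^2N^2. \tag{5}
$$
The last term does not depend on $x$, which is what will allow us to iterate.

Let $p_\pm=W(x\pm z)$. Then $|p_+|+|p_-|\ge2|Wz|\ge2|a|$. Define coordinatewise
$$
a_\pm:=\frac{2|p_\pm|}{|p_+|+|p_-|}\,a .
$$
Where the denominator vanishes, $a$ vanishes too, and we set $a_\pm=0$. These vectors satisfy
$$
a_++a_-=2a,\qquad |a_\pm|\le|p_\pm|,\qquad |a_\pm|\le2|Wz| .
$$
The second relation gives $a_\pm=T_\pm(x\pm z)$, where $T_\pm=S_\pm W$ for some $S_\pm\in\mathcal D[-1,1]$. The third gives $a_\pm=2S'_\pm Wz$ for some $S'_\pm\in\mathcal D[-1,1]$. Hence $\|a_\pm\|\le2N$ and $\|T_\pm a_\pm\|\le2N^2$.

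Put $w_\pm=x\pm z+ha_\pm$. Then
$$
w_\pm-hT_\pm w_\pm=x\pm z-h^2T_\pm a_\pm ,
$$
so (4) yields
$$
(1-h\lambda)\|w_\pm\|\le\|x\pm z\|+2h^2N^2 .
$$
Since $x+ha=(w_++w_-)/2$, averaging these two inequalities proves (5).

*Step 3: iteration.* Let $m=256$, and let $Z_j$ be a sum of $j$ independent uniform signs. For $0\le j\le m$, set
$$
F_j:=\mathbb E\,\|jha+Z_{m-j}\,z\| .
$$
Apply (5) at $x=jha+Z_{m-j-1}z$ and take expectations. Since $2h^2N^2=1/32$, we obtain
$$
(1-h\lambda)F_{j+1}\le F_j+\tfrac1{32}.
$$
We have $F_0=\mathbb E|Z_m|\le\sqrt m=16$ and $F_m=mhN=32$. Because $0<1-h\lambda\le1$, iterating gives
$$
32\,(1-h\lambda)^{256}\le16+\tfrac{256}{32}=24 .
$$
But Bernoulli's inequality gives $(1-h\lambda)^{256}\ge1-256h\lambda>3/4$, a contradiction. ∎

### B.2 Proof of Lemma 2

A *lattice norm* is a norm for which $|x|\le|y|$ implies $\|x\|_*\le\|y\|_*$. Krivine's theorem (Krivine, 1974; Lindenstrauss and Tzafriri, 1979, Theorem 1.f.14) states that for every lattice norm, every matrix $W$ and all vectors $z_1,\dots,z_d$,
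$$
\Big\|\Big(\sum_i|Wz_i|^2\Big)^{1/2}\Big\|_*\le K_G\,\|W\|_*\,\Big\|\Big(\sum_i|z_i|^2\Big)^{1/2}\Big\|_* , \tag{6}
$$
where squares and square roots are coordinatewise.

Take $\|x\|_*:=\max_{S\in\mathcal D[-1,1]}\|Sx\|$. This is a lattice norm, and $\|Wx\|_*\le N(W)\|x\|\le N(W)\|x\|_*$. Thus $\|W\|_*\le N(W)$.

Let $\mu=\mu(W)$. By the definition of $\mu$, the convex cone
$$
\{\mu^2P-W^\top PW:\ P\succ0\text{ diagonal}\}
$$
contains no positive definite matrix. Separating it from the open cone of positive definite matrices gives a nonzero $X\succeq0$ such that
$$
\sum_jP_{jj}\big(\mu^2X_{jj}-(WXW^\top)_{jj}\big)\le0\qquad\text{for all diagonal }P\succ0 .
$$
Hence $(WXW^\top)_{jj}\ge\mu^2X_{jj}$ for every $j$. Writing $X=\sum_iz_iz_i^\top$, this says
$$
\Big(\sum_i|Wz_i|^2\Big)^{1/2}\ge\mu\Big(\sum_i|z_i|^2\Big)^{1/2}.
$$
Since $X\ne0$, the vector $(\sum_i|z_i|^2)^{1/2}$ is nonzero. So (6) gives $\mu\le K_GN(W)$. ∎

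### B.3 Proof of Theorem 2

Suppose that $g\mu(W)<1$. Choose a diagonal $\Lambda\succ0$ with $g\|\Lambda W\Lambda^{-1}\|_2<1$, and use the norm $\|x\|=\|\Lambda x\|_2$. Masks commute with $\Lambda$, so $g\|DW\|<1$ for all $D\in\mathcal D[-1,1]$. Then $\nu_\alpha(A(D))\le-1+g\|DW\|<0$, and Lemma 1(a) gives the ESP.

Now suppose that the ESP holds. The first bound is trivial if $\alpha=0$. If $\alpha>0$, take $-\beta<a<b<1$ and the norm from Lemma 1(b). For $S\in\mathcal D[-1,1]$, the masks $D_\pm=\frac{a+b}2I\pm\frac{b-a}2S$ lie in $\mathcal D[a,b]$, and
$$
\alpha g(b-a)\,SW=\big(I+\alpha A(D_+)\big)-\big(I+\alpha A(D_-)\big).
$$
Thus $\alpha g(b-a)N(W)\le2$. Apply Lemma 2 and let $b-a\uparrow1+\beta$ to get the first bound.

The second bound is trivial if $\beta=0$. If $\beta>0$, take $0<b<\beta$ and the norm from Lemma 1(b) for the interval $[-b,b]$. For $S\in\mathcal D[-1,1]$,
$$
gb\,\nu_0(SW)-1=\nu_0(A(bS))\le\nu_\alpha(A(bS))\le0 .
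$$
Thus $\lambda(W)\le1/(gb)$. Theorem 1 and Lemma 2 give $bg\mu(W)\le128K_G$. Letting $b\uparrow\beta$ proves the second bound.

Adding the two bounds yields $(\alpha+\beta)g\mu(W)\le130K_G<232$. ∎

### B.4 Calculation for Example 2

Let $D=\operatorname{diag}(d_j)\in\mathcal D[-1,1]$, and suppose $DWx=\omega x$ with $x\ne0$ and $\omega\notin[-1,1]$. Put $c_j=\sum_{i\le j}x_i-\sum_{i>j}x_i$. Then
$$
c_n=-c_0,\qquad c_j-c_{j-1}=2x_j,\qquad c_j+c_{j-1}=2(Wx)_j .
$$
The eigenvalue equation becomes $(\omega-d_j)c_j=(\omega+d_j)c_{j-1}$. So such an $\omega$ is an eigenvalue exactly when
$$
\prod_j\frac{\omega+d_j}{\omega-d_j}=-1 .
$$
For $D=I$, one solution is $\omega=-i\cot(\pi/2n)$. Since $\mu(W)$ is at least the spectral radius, $\mu(W)\ge\cot(\pi/2n)$.

For general $D$, it suffices to consider eigenvalues with $|\omega|\ge2n^{1/3}$. These satisfy $\sum_j\operatorname{artanh}(d_j/\omega)\in i\pi(\mathbb Z+\frac12)$. For $|w|\le\frac12$ we have $|\operatorname{artanh}w-w|\le|w|^3/2$. Hence $\chi:=\sum_jd_j/\omega$ lies within $n/(2|\omega|^3)\le1/16$ of that set, and in particular $|\chi|\ge1$. Since $\sum_jd_j$ is real,
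$$
\frac{|\operatorname{Re}\omega|}{|\omega|}=\frac{|\operatorname{Re}\chi|}{|\chi|}\le\frac n{2|\omega|^3}.
$$
Therefore $|\operatorname{Re}\omega|\le n^{1/3}$. ∎

## Appendix C. Hardness: Proofs for Section 4

Throughout, $\epsilon\le10^{-3}$, $\delta=1000\epsilon$ and $1-\epsilon\le1/\gamma\le1+2\epsilon$.

### C.1 Proof of Theorem 3(a)

*Step 1: every acyclic set of arcs of $H$ has size at most $m-q-\delta k$.* Map each arc outside the set to the vertex of $G$ underlying its head. For each edge $vw$ of $G$, the cycle $v^-\to v^+\to w^-\to w^+\to v^-$ contains such an arc. The image is therefore a vertex cover, so at least $q+\delta k$ arcs lie outside the set.

*Step 2: a random schedule.* Consider $x_t=(r_t,y_t)=(I+D_tW)x_{t-1}$, with $D_t\in\mathcal D[0,\eta]$ and $\|x_0\|_\infty\le1/2$. We prove by induction that $|r_t|\le1$ for all $t$. Assume this up to time $t$. Since $r_{t+1}$ is a convex combination of $r_t$ and $-\gamma\bar y_t$, it suffices to show $\gamma|\bar y_t|\le1$.

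Treat the numbers $r_0,\dots,r_{t-1}$ as fixed, and define a random process with $Y_0=y_0$. At step $i\le t$, each vertex $v$ is *refreshed* independently with probability $D_i(v,v)$, meaning that
$$
Y_i(v)=r_{i-1}-\epsilon\sum_{w:\,v\to w}Y_{i-1}(w).
$$
Otherwise $Y_i(v)=Y_{i-1}(v)$. The coins at step $i$ are independent of $Y_{i-1}$, so $\mathbb EY_i=y_i$. Let $R=1/(1-3\epsilon)$. Since $1+3\epsilon R=R$, we always have $\|Y_i\|_\infty\le R$.

Let $\tau_v\le t$ be the last refresh time of $v$, with $\tau_v=0$ if $v$ is never refreshed. Call an arc $v\to w$ *stale* if $\tau_w\ge\tau_v\ge1$. Let $L_v$ be the number of stale arcs leaving $v$, and let $L=\sum_vL_v$.

The arcs with $\tau_w>\tau_v$ form an acyclic set. For ties, note that $\tau_v$ and $\tau_w$ are independent and that $\Pr(\tau_w=i)\le\eta$ for every $i\ge1$. Hence $\Pr(\tau_w=\tau_v\ge1)\le\eta$. By Step 1 and $m\le4k$,
$$
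\frac{2\,\mathbb EL-m}{2k}\le\frac{m-2q-2\delta k+2\eta m}{2k}\le\ell-\delta+4\eta=\ell-\frac{3\delta}4. \tag{7}
$$

*Step 3: bounding the average.* For every $v$,
$$
Y_t(v)\le1+\epsilon RL_v-\epsilon\sum_{w:\,v\to w\text{ not stale}}Y_t(w). \tag{8}
$$
If $\tau_v\ge1$, this follows from the refresh rule, because $Y_{\tau_v-1}(w)=Y_t(w)$ whenever $v\to w$ is not stale. If $\tau_v=0$, it follows from $Y_t(v)\le\frac12\le1-3\epsilon R$.

Let $\Sigma=\sum_vY_t(v)$. In-degrees are at most three and $R-Y_t(w)\ge0$. Summing over all arcs that are not stale therefore gives
$$
\sum_{v\to w\text{ not stale}}Y_t(w)\ge(m-L)R-3(2kR-\Sigma).
$$
Sum (8) over $v$ and use $1+3\epsilon R=R$ to obtain
$$
(1+3\epsilon)\Sigma\le R\big(2k+\epsilon(2L-m)\big).
$$
Taking expectations and applying (7),
$$
\bar y_t\le\frac{1+\epsilon(\ell-3\delta/4)}{1-9\epsilon^2}=\frac{1/\gamma-250\epsilon^2}{1-9\epsilon^2}\le\frac1\gamma .
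$$
The same argument applied to $-x$ gives $\bar y_t\ge-1/\gamma$. This completes the induction.

We have also shown that $\|y_t\|_\infty\le R$. So all finite products $\Pi$ of matrices $I+DW$ with $D\in\mathcal D[0,\eta]$ are uniformly bounded. The required norm is $\|x\|=\sup_\Pi\|\Pi x\|_\infty$, where the empty product is included. ∎

### C.2 Proof of Theorem 3(b)

Let $C$ be a vertex cover with $|C|\le q$, and let $U$ be its complement. Let $P_1,\dots,P_4$ project onto $C^+,U^-,U^+,C^-$, in this order, and let $P_5$ project onto the register. No arc joins two vertices of the same round, so $P_iBP_i=0$.

Since $U$ is an independent set, every arc points *forward*, to a later round, except the $|C|$ arcs $v^-\to v^+$ with $v\in C$. Let $b(v)$ be the number of forward arcs leaving $v$ minus the number of backward arcs leaving $v$. The average of $b(v)$ is $(m-2|C|)/(2k)\ge\ell$.

Consider the cone
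$$
\mathcal C=\{(r,y):\ r>0,\ \|y+r\mathbf 1\|_\infty\le10\epsilon r\}.
$$
We show that $-Q$ maps $\mathcal C$ into itself and multiplies $r$ by at least $1+400\epsilon^2$. Iterating then gives the bound on the spectral radius. By homogeneity, take $r=1$.

In its round, vertex $v$ receives the value
$$
y'(v)=1-\epsilon\sum_{w:\,v\to w}\tilde y(w)+\epsilon^2\Big(y(v)-1+\epsilon\sum_{w:\,v\to w}\tilde y(w)\Big),
$$
where $\tilde y(w)=y(w)$ on forward arcs and $\tilde y(w)=y'(w)$ on backward arcs. By induction over the rounds, all coordinates have modulus at most $1.01$, the last term has modulus at most $3\epsilon^2$, and $|y'(v)-1|\le4\epsilon$.

Thus $\tilde y(w)$ is within $10\epsilon$ of $-1$ on forward arcs, and within $4\epsilon$ of $+1$ on backward arcs. It follows that $y'(v)\ge1+\epsilon b(v)-33\epsilon^2$. Averaging,
$$
\bar y'\ge1+\epsilon\ell-33\epsilon^2=\frac1\gamma+467\epsilon^2 .
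$$
The fifth round sets the register to $-\sigma$, where $\sigma=(1-\epsilon^2)\gamma\bar y'-\epsilon^2$. Using $0.99\le\gamma\le1/(1-\epsilon)$ and $\bar y'\le1+4\epsilon$, we get
$$
1+400\epsilon^2\le\sigma\le1+6\epsilon .
$$
Hence $|y'(v)-\sigma|\le10\epsilon\le10\epsilon\sigma$ for every $v$. Therefore $-Q(1,y)=(\sigma,-y')\in\mathcal C$. ∎

### C.3 Proof of Theorem 4

The matrix $W$ in (3) is rational and computable in polynomial time. Set
$$
\tau=2\ln(1/\epsilon),\qquad \zeta=\ln(1+400\epsilon^2),\qquad \alpha_0=\frac\zeta{40},\qquad c_1=\frac\eta4,\qquad c_2=\frac{20\tau}\zeta .
$$
For $0<\alpha\le\alpha_0$, put $h=\alpha g/(1-\alpha)$. Then $I+\alpha A(D)=(1-\alpha)(I+hDW)$.

*Case 1: every cover has size at least $q+\delta k$.* Let $(\alpha+\beta)g\le c_1$, and use the norm from Theorem 3(a). Write $D\in\mathcal D[-\beta,1]$ as $D^+-D^-$, with $D^+\in\mathcal D[0,1]$ and $D^-\in\mathcal D[0,\beta]$. Theorem 3(a) gives $\|D'W\|\le2$ for all $D'\in\mathcal D[0,\eta]$. Hence $\|D^-W\|\le2\beta/\eta$.

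If $\alpha>0$, then $h\le2\alpha g\le\eta$, and
$$
\|I+\alpha A(D)\|\le(1-\alpha)\|I+hD^+W\|+\alpha g\|D^-W\|\le1-\alpha+\frac{2\alpha g\beta}\eta\le1-\frac\alpha2 .
$$
If $\alpha=0$, the same computation with a sufficiently small $\alpha'>0$ gives $\nu_0(A(D))\le\nu_{\alpha'}(A(D))\le-1/2$. In both cases, Lemma 1(a) gives the ESP.

*Case 2: some cover has size at most $q$.* Let $g\ge c_2$. Since $P_iBP_i=0$, we have $(P_iW)^2=-P_iW$. Consequently,
$$
e^{\tau P_iW}=I+(1-\epsilon^2)P_iW,\qquad (I+dP_iW)^T=I+\big(1-(1-d)^T\big)P_iW .
$$

If $\alpha=0$, apply the masks $P_1,\dots,P_5$ for time $\tau/g$ each. The transition matrix of (2) is $e^{-5\tau/g}Q$.

If $\alpha>0$, let $T=\lceil\tau/h\rceil$ and $d=1-e^{-\tau/T}\le h$. Apply each mask $(d/h)P_i$ for $T$ steps. The transition matrix is $(1-\alpha)^{5T}Q$, and
$$
-5T\ln(1-\alpha)\le5\Big(\frac\tau h+1\Big)\frac\alpha{1-\alpha}\le\frac{5\tau}g+10\alpha\le\frac\zeta2 .
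$$

In both cases the transition matrix has spectral radius at least $e^{\zeta/2}>1$. By continuity, it remains above one if each mask $D$ is replaced by $(1-2\xi)D+\xi I$, for a small $\xi>0$. The new masks lie in $\mathcal D[\xi,1-\xi]$. If the ESP held, Lemma 1(b) would give a norm in which their transition matrix has norm at most one. So the ESP fails.

By Fact 1, distinguishing the two cases is NP-hard. ∎

### C.4 Proof of Corollary 1

For the upper bound, compute $\hat\mu\in[\mu(W),2\mu(W)]$ by the standard method of bisection on the linear matrix inequality $W^\top PW\preceq\theta^2P$, with $P\succ0$ diagonal. To see that this takes polynomial time, note that $\mu(W)$ is the maximum of its values on the strongly connected components of the graph of $W$. Let $s$ be the input length. On a component containing a cycle, $\mu$ lies between $2^{-O(s)}$ and $2^{O(s)}$, since the product of the weights along a cycle is invariant under scaling. Each nonzero weight bounds the ratio of two entries of a feasible $P$, so all such ratios are at most $2^{O(ns)}$. The ellipsoid method therefore applies with polynomially many bits. By Theorem 2, the output $\hat g=1/\hat\mu$ has ratio $464/(\alpha+\beta)$.

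For the lower bound, let $c=\min\{\alpha_0,c_1/c_2\}$, and suppose that a polynomial-time algorithm has ratio $R<c/(\alpha+\beta)$. Since $R\ge1$, we have $\alpha\le\alpha_0$. The algorithm outputs $\hat g>c_2$ in the first case of Theorem 4 and $\hat g\le c_2$ in the second. Hence P = NP.

Finally, when $\alpha=\beta=0$, the first case of Theorem 4 gives $g^*(W)=\infty$ and the second gives $g^*(W)\le c_2$. ∎
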